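\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\begin{document}

\begin{center}
{\large\bf The maximum principle for martingale driven SDEs with bounded coefficients in UMD spaces:\\ type, smoothness and the rank of the noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how far Al-Hussein's maximum principle extends from Hilbert spaces to separable UMD spaces. The coefficients are bounded and $C^1$, the diffusion coefficient is uncontrolled and has an $\alpha$-H\"older derivative, and the covariance rate of the noise is dominated by a nuclear operator $Q\neq0$. Solutions are taken in a mean square H\"older class, and the adjoint equation is taken in a weak form. The principle holds for all such problems if and only if the space has type $2$, or has a type $p$ with $\alpha>\kappa(1/p-1/2)$. Here $\kappa=3/2$ if $Q$ has rank one and $\kappa=2$ otherwise. In every other case, the critical one included, we construct a problem in which the adjoint equation has a unique solution and all optimal controls violate the minimum condition. If linear growth of the coefficients is allowed, the principle fails in $l^p$, $1<p<2$, even for scalar Brownian noise and a $C^\infty$ diffusion coefficient with bounded derivatives.
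\end{abstract}

\section{Introduction}\label{sec1}
Consider the controlled stochastic differential equation (SDE)
\begin{equation}\label{sde}
dX(t)=F(X(t),u(t))\,dt+G(X(t))\,dM(t),\qquad X(0)=x_0\in K,
\end{equation}
and the cost functional
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^T\ell(X(t),u(t))\,dt+h(X(T))\Big].
\end{equation}
The noise $M$ is a continuous martingale whose covariance rate is dominated by a nuclear operator $Q$. For a Hilbert space $K$ and $C^1$ data, Al-Hussein \cite[Theorem~5.3]{AH} showed that an optimal control minimizes the Hamiltonian, with no convexity of the control domain. The model noise in that paper is $M=\beta m$, with a fixed vector $\beta$ and a real martingale $m$ \cite[Example~6.2]{AH}. There $Q$ has rank one.

We ask how much of the Hilbert structure this theorem needs. The answer turns out to be different for the model noise and for noise of higher rank. Let $K$ be a separable UMD space, let $F$ and $G$ be bounded, and let $G_x$ be $\alpha$-H\"older, $0\le\alpha\le1$. Put
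\[
\kappa=\tfrac32\ \text{ if }\operatorname{rank}Q=1,\qquad \kappa=2\ \text{ if }\operatorname{rank}Q\ge2 .
\]
With solutions and adjoint processes as defined in Section~\ref{sec3}, the maximum principle holds for all such problems exactly when
\begin{equation}\tag{T}\label{T}
K\text{ has type }2,\quad\text{or}\quad K\text{ has a type }p\text{ with }\alpha>\kappa\Big(\frac1p-\frac12\Big).
\end{equation}
This is the content of Theorems~\ref{mp} and~\ref{counter}. For merely $C^1$ data, as in \cite{AH}, type $2$ is thus necessary and sufficient. In $L^p[0,1]$ with $1<p<2$, the order of smoothness $1+\alpha$ of $G$ has to exceed
\[
\frac14+\frac3{2p}\quad\text{for rank one},\qquad\qquad \frac2p\quad\text{for higher rank},
\]
and equality is not enough. Theorem~\ref{growth} shows that boundedness of the coefficients cannot be dropped. Under the linear growth allowed in \cite{AH}, no smoothness of $G$ restores the principle in $l^p$, $1<p<2$.

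The number $\kappa$ is the dimension of a trajectory. With one noise the state stays within $O(\varepsilon)$ of a line during a time $\varepsilon$. Its path is therefore no larger than the graph of a Brownian motion, which has dimension $3/2$ \cite{Ta}. With two noises it can be a planar Brownian path.

The maximum principle in infinite dimensions has been extended to controlled diffusion coefficients by Du and Meng \cite{DM}, Fuhrman, Hu and Tessitore \cite{FHT}, and L\"u and Zhang \cite{LZ2}, for equations in Hilbert spaces and for particular SPDEs. In UMD spaces, van Neerven, Veraar and Weis \cite{NVW1,NVW3} solved forward equations under a Gaussian strengthening of the Lipschitz condition, which is automatic in type $2$. L\"u and van Neerven \cite{LN} treated backward equations. Without type $2$, bounded functions need not be stochastically integrable; see Yor \cite{Yo} and Rosi\'nski and Suchanecki \cite{RS}. The closest published result that we know is \cite{NVW2}. It identifies $1/p-1/2$ as the critical H\"older exponent in time for integrability, and has a converse at the endpoint. L\^e's stochastic sewing lemma \cite{Le} gives the same sufficient exponent. Applied to $G_x(X(t))$, these criteria require $\alpha>2/p-1$ for every noise, and they do not decide whether the maximum principle can fail.

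Several ideas are borrowed. The spike variation follows Bensoussan \cite{Be} and \cite{AH}. The dyadic argument in Lemma~\ref{mult}(ii) is that of stochastic sewing. Controlled paths are due to Gubinelli \cite{Gu}, and their use with conditional norms to Friz, Hocquet and L\^e \cite{FHL}. A balance between smoothness, dimension and type occurs for $R$-boundedness in Hyt\"onen and Veraar \cite{HV}. Our form of the adjoint equation combines the transposition method \cite{LZ1} with Davie's local definition of a solution \cite{Da}.

Section~\ref{sec2} fixes the notation and Section~\ref{sec3} states the problem. Section~\ref{sec4} contains the estimates, from which the maximum principle is deduced in Section~\ref{sec5}. The counterexamples are in Section~\ref{sec6}.

\section{Preliminary notation}\label{sec2}
The filtration $(\F_t)$ satisfies the usual conditions. As in \cite{AH}, its square integrable martingales are assumed to have continuous versions. The martingale $M$ takes values in a separable Hilbert space $\Xi$, starts at $0$, and satisfies
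\begin{equation}\label{dom}
\langle\!\langle M\rangle\!\rangle_t=\int_0^tQ(s)\,ds,\qquad 0\le Q(s)\le Q,
\end{equation}
where $Q(\cdot)$ is predictable and $Q\ne0$ is a fixed nuclear operator. We write
\[
\|\xi\|^2=\E|\xi|^2,\qquad \|\xi\mid\F_s\|^2=\E[|\xi|^2\mid\F_s],\qquad \|\Phi\|_{L^2(s,t)}^2=\E\int_s^t|\Phi|^2dr .
\]

Let $K$ be a separable real Banach space. We denote by $L_Q(K)$ the completion of the finite rank operators $\Xi\to K$ for the seminorm $|\Phi|=\|\Phi\zeta\|$, where $\zeta$ is centred Gaussian with covariance $Q$. For Hilbert $K$ this is the space used in \cite{AH}.

Let $\Phi$ be a predictable $L_Q(K)$-valued process with $\|\Phi\|_{L^2(0,T)}<\infty$. We call $\Phi$ \emph{integrable} if some $I\in L^2(\Omega;K)$ satisfies $\langle I,x^*\rangle=\int_0^Tx^*\Phi\,dM$ for all $x^*\in K^*$. Then $\int_0^t\Phi\,dM:=\E[I\mid\F_t]$. If $\Phi_n\to\Phi$ in $\|\cdot\|_{L^2(0,T)}$ and the integrals of $\Phi_n$ converge in $L^2$, their limit is the integral of $\Phi$. We use this without comment.

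The space $K$ has \emph{type} $p\in[1,2]$ if $\|\sum\epsilon_ix_i\|\le C(\sum|x_i|^p)^{1/p}$ for independent random signs $\epsilon_i$. We always write
\[
\sigma=\frac1p-\frac12 .
\]
The space is \emph{UMD} if martingale differences in $L^2(\Omega;K)$ are unconditional. We quote three facts.

\smallskip\noindent
(F1) \cite{HNVW} A UMD space is reflexive and has some type $p>1$. If it has type $p$, martingale differences satisfy $\|\sum d_i\|\le C(\sum\|d_i\|^p)^{1/p}$.

\smallskip\noindent
(F2) \cite{NVW1}, \cite[Proposition~2.4]{NVW3} Let $W$ be a $Q$-Wiener process. For a deterministic integrand $\phi$, let $\|\phi\|_\gamma=\|\int\phi\,dW\|$ when this integral exists, and $\|\phi\|_\gamma=\infty$ otherwise. If $K$ is UMD and the paths of a predictable $\Phi$ satisfy $\E\|\Phi\|_\gamma^2<\infty$, then $\Phi$ is integrable with respect to $W$ and $\|\int\Phi\,dW\|^2\le C\,\E\|\Phi\|_\gamma^2$.

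\smallskip\noindent
(F3) \cite{MP} Let $1<p<2$. If a Banach space has no type greater than $p$, then for every $m$ it has a subspace $2$-isomorphic to $l^p_m$.

\begin{lem}\label{basic}
Let $K$ be UMD and of type $p$, and let $\Phi$ be predictable with $\|\Phi\|_{L^2(s,t)}<\infty$. If each path of $\Phi$ takes at most $n$ values on $(s,t]$, then $\Phi$ is integrable there and
\[
\Big\|\int_s^t\Phi\,dM\Big\|\le C\,n^\sigma\|\Phi\|_{L^2(s,t)} .
\]
If $p=2$, no restriction on the values is needed.
\end{lem}
\begin{proof}
Write a path as $\sum_{i\le n}1_{S_i}\Phi_i$ with disjoint $S_i$, and let $\zeta_i$ be independent copies of $\zeta$. Type $p$ and H\"older's inequality give
\[
\|\Phi\|_\gamma=\Big\|\sum|S_i|^{1/2}\Phi_i\zeta_i\Big\|
\le C\Big(\sum|S_i|^{p/2}|\Phi_i|^p\Big)^{1/p}
\le Cn^\sigma\Big(\int_s^t|\Phi|^2dr\Big)^{1/2}.
\]
For $p=2$ this extends by density to all square integrable paths.

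Take an independent cylindrical Wiener process $\tilde W$ on a product extension of $\Omega$. By L\'evy's theorem, $W=M+\int(Q-Q(r))^{1/2}d\tilde W$ is a $Q$-Wiener process. Testing with $x^*$ shows that $\E[\int\Phi\,dW\mid\F_T]$ is the integral of $\Phi$ with respect to $M$. Now apply (F2).
\end{proof}

\section{Formulation of the control problem}\label{sec3}
Let $U$ be a separable metric space. A \emph{control} is a predictable $U$-valued process. The data are $F:K\times U\to K$, $G:K\to L_Q(K)$, $\ell:K\times U\to\R$ and $h:K\to\R$. We use the following assumptions.

\smallskip\noindent
(A1) The data are Fr\'echet differentiable in $x$, and they and their derivatives are jointly continuous. The maps $F_x$, $G_x$, $\ell_x$, $\ell(0,\cdot)$ are bounded, and $|h_x(x)|\le C(1+|x|)$.

\noindent
(A2) $F$ and $G$ are bounded.

\noindent
(A3) $|G_x(x)-G_x(y)|\le C|x-y|^\alpha$. For $\alpha=0$ this adds nothing to (A1).

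\smallskip
A \emph{solution} of (\ref{sde}) is a continuous adapted process $X$ such that $G(X)$ is integrable and the equation holds. A process is \emph{regular}, with constant $c$, if
\[
\|X(t)-X(s)\mid\F_s\|\le c\sqrt{t-s}\qquad(s\le t).
\]
Under (A2) we work with regular solutions. In a UMD space of type $2$ every solution is then regular, by Lemma~\ref{basic}. A pair $(X^*,u^*)$ is \emph{optimal} if it minimizes (\ref{cost}).

Given such a pair, put $A=F_x(X^*,u^*)$, $B=G_x(X^*)$ and $\ell_x=\ell_x(X^*,u^*)$. The adjoint equation \cite[(5.2)]{AH} reads
\begin{equation}\label{bsde}
-dY=\nabla_xH\,dt-Z\,dM-dN,\qquad Y(T)=h_x(X^*(T)),
\end{equation}
where $N$ is a martingale orthogonal to $M$ and
\[
H=\ell+\langle F,Y\rangle+\langle GQ^{1/2}(t),ZQ^{1/2}(t)\rangle_2 .
\]
The last term is a Hilbert--Schmidt product. Its only role in (\ref{bsde}) is to express the covariation of $Y$ with the integrals $\int B\xi\,dM$. This leads to a definition that makes sense in any Banach space.

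An \emph{adjoint process} is an adapted $Y\in C([0,T];L^2(\Omega;K^*))$ such that $Y(T)=h_x(X^*(T))$ and
\begin{equation}\label{adj}
\begin{split}
\E\langle\xi,Y(s)\rangle={}&\E\Big\langle\xi+\int_s^tA\xi\,dr+\int_s^tB\xi\,dM,\,Y(t)\Big\rangle\\
&+\E\int_s^t\ell_x\xi\,dr+o(t-s)\|\xi\| ,
\end{split}
\end{equation}
uniformly in $s<t$ and $\xi\in L^2(\F_s;K)$. Since only its pairing with $Y$ matters, the stochastic integral is required to exist only in the quotient of $K$ by some closed subspace annihilated by every $Y(t)$. Under (\ref{T}) it will exist in $K$ itself.

If $K$ is a Hilbert space, the first component of the solution of (\ref{bsde}) is an adjoint process. Indeed, the remainder in (\ref{adj}) is then
\[
\E\Big\langle\int_s^tB\xi\,dM,\int_s^t\nabla_xH\,dr\Big\rangle+\E\int_s^t\langle A\xi,Y(r)-Y(t)\rangle\,dr ,
\]
and $\nabla_xH$ is square integrable. By the uniqueness in Lemma~\ref{dual}, the two notions agree.

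As $G$ is uncontrolled, the \emph{minimum condition} of \cite[Theorem~5.3]{AH} says that, for a.e.\ $t$, a.s.,
\begin{equation}\label{min}
u^*(t)\ \text{ minimizes }\ v\mapsto\ell(X^*(t),v)+\langle F(X^*(t),v),Y(t)\rangle\ \text{ over }U .
\end{equation}

\section{Estimates}\label{sec4}
In this section and the next, $K$ is UMD, and (\ref{T}) and (A1)--(A3) hold. By (F1) we can fix a type $p>1$ such that $p=2$ or $\alpha>\kappa\sigma$. We also fix $\theta\in(\sigma,1/2)$.

Let $\cC^\nu$ be the space of adapted processes, on a given interval, for which
\[
\|D\|_\nu=\sup_r\|D(r)\|+[D]_\nu<\infty,\qquad [D]_\nu=\sup_{s<t}\frac{\|D(t)-D(s)\|}{(t-s)^\nu}.
\]
We take predictable versions. On an interval $[s,t]$, we write $D^n$ for $D$ frozen at the left endpoints of $2^n$ equal subintervals.

A continuous adapted process $X$ is \emph{controlled}, with constant $c$, if there are $\F_s$-measurable $X'(s)\in L_Q(K)$ such that
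\[
|X'(s)|\le c,\qquad \big\|X(t)-X(s)-X'(s)(M(t)-M(s))\mid\F_s\big\|\le c\,(t-s).
\]
A controlled process is regular. The next lemma is the only place in Sections~\ref{sec4} and~\ref{sec5} where the rank of $Q$ is used.

\begin{lem}\label{quant}
Let $X,\bar X$ be controlled, $\mathbf X=(X,\bar X)$ and $s<t$. There are predictable processes $\mathbf X_j$, $j\ge1$, on $(s,t]$ such that
\[
\|\mathbf X(r)-\mathbf X_j(r)\mid\F_s\|\le C4^{-j},
\]
and each path of $(\mathbf X_j,\mathbf X_{j+1})$ takes at most $n_j=Cj4^{\kappa j}$ values.
\end{lem}
\begin{proof}
If $\kappa=2$, freeze $\mathbf X$ on $16^j$ equal subintervals and use regularity.

If $Q=\beta\otimes\beta$, then $M=\beta m$ with $d\langle m\rangle\le dt$, and $|\Phi|=|\Phi\beta|$ on $L_Q(K)$. Split $(s,t]$ into $4^j$ intervals of length $\delta\le T4^{-j}$. Let $q_j$ be the rounding map from $\R$ to $2^{-j}\Z\cap[-j,j]$. On the interval with left endpoint $a$, set
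\[
\mathbf X_j(r)=\mathbf X(a)+\sqrt\delta\,q_j(y)\,\mathbf X'(a)\beta,\qquad y=\frac{m(r)-m(a)}{\sqrt\delta}.
\]
Since $\mathbb P(|y|>\lambda\mid\F_a)\le2e^{-\lambda^2/2}$, we have $\|y-q_j(y)\mid\F_a\|\le C2^{-j}$. The error is therefore at most $C\delta+C\sqrt\delta\,2^{-j}\le C4^{-j}$.

Fix $\omega$. On each of the $4^{j+1}$ intervals of the next level, $\mathbf X_j(r)$ and $\mathbf X_{j+1}(r)$ are step functions of the single real variable $m(r)$, with $O(j2^j)$ jumps. So the pair takes $O(j8^j)$ values in all.
\end{proof}

We call $B=\varphi(X,\bar X)$ a \emph{multiplier} if $X,\bar X$ are controlled and $\varphi:K\times K\to L(K,L_Q(K))$ is bounded, continuous and $\alpha$-H\"older. The constants below depend on a multiplier only through the bounds in this definition.

\begin{lem}\label{mult}
Let $B$ be a multiplier, $\xi\in L^2(\F_s;K)$, and $D\in\cC^\nu$ with $\sigma<\nu\le1/2$. Then $B\xi$ and $BD$ are integrable on $[s,t]$, and:
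\begin{itemize}
\item[(i)] $\|\int_s^tB\xi\,dM\|\le C\sqrt{t-s}\,\|\xi\|$;
\item[(ii)] $\|\int_s^tB(D-D^n)\,dM\|\le C2^{-n(\nu-\sigma)}(t-s)^{1/2+\nu}[D]_\nu$ for $n\ge0$;
\item[(iii)] if $B_\varepsilon$ are multipliers with common bounds and $|B_\varepsilon|\to0$ in $dr\otimes\mathbb P$-measure, then $\|\int_s^tB_\varepsilon D\,dM\|\to0$.
\end{itemize}
\end{lem}
\begin{proof}
For $p=2$ all this follows directly from Lemma~\ref{basic}. So let $\alpha>\kappa\sigma$, and put $B_j=\varphi(\mathbf X_j)$. Conditioning on $\F_s$ and using Jensen's inequality, we get
\[
\|(B-B_j)\xi\|_{L^2(s,t)}\le C4^{-j\alpha}\sqrt{t-s}\,\|\xi\| .
\]
The numbers $r_j=\sum_{i\ge j}n_i^\sigma4^{-i\alpha}$ are finite and tend to $0$. Apply Lemma~\ref{basic} to each term of $B\xi=B_j\xi+\sum_{i\ge j}(B_{i+1}-B_i)\xi$. This gives integrability and
\begin{equation}\label{split}
\Big\|\int_s^tB\xi\,dM\Big\|\le Cn_j^\sigma\|B\xi\|_{L^2(s,t)}+Cr_j\sqrt{t-s}\,\|\xi\| .
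\end{equation}
The case $j=1$ is (i).

The integral of $B(D^{n+1}-D^n)$ is a sum of $2^n$ martingale differences. By (i), each has norm at most $C(2^{-n}(t-s))^{1/2+\nu}[D]_\nu$. By (F1), the sum has norm at most $C2^{n/p}$ times this bound. Summing over the levels gives (ii).

By (ii), it is enough to prove (iii) with $D^n$ in place of $D$. Apply (\ref{split}) on each subinterval, let $\varepsilon\to0$, and then let $j\to\infty$.
\end{proof}

For a bounded predictable $L(K)$-valued process $A$ and a multiplier $B$, put
\[
\cL D(t)=\int_s^tAD\,dr+\int_s^tBD\,dM .
\]

\begin{lem}\label{linear}
We have $[\cL D]_{1/2}\le C\|D\|_\theta$. On $[s,s+\delta]$, the norm of $\cL$ in $\cC^\theta$ is at most $C\delta^{1/2-\theta}$. For $V\in\cC^\theta$, the equation $D=V+\cL D$ on $[s,T]$ has a unique solution in $\cC^\theta$, and $\|D\|_\theta\le C\|V\|_\theta$.
\end{lem}
\begin{proof}
The first claim follows from Lemma~\ref{mult}(i) and (ii) with $n=0$. It implies the second, because $\cL D(s)=0$. The third follows by contraction on consecutive short intervals.
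\end{proof}

From now on $\varphi(x,y)=\int_0^1G_x(x+\lambda(y-x))\,d\lambda$, so that $G(y)-G(x)=\varphi(x,y)(y-x)$.

\begin{lem}\label{state}
For every control, (\ref{sde}) has a unique regular solution. It is controlled, with a constant that does not depend on the control.
\end{lem}
\begin{proof}
Let $X$ be regular with constant $c$, let $\Gamma\in\F_s$, and put $\Phi=1_\Gamma G(X)$ on $[s,t]$. Then $[\Phi]_{1/2}\le Cc\,\mathbb P(\Gamma)^{1/2}$. By Lemma~\ref{basic}, the integral of $\Phi^{n+1}-\Phi^n$ has norm at most $C2^{n(\sigma-1/2)}(t-s)[\Phi]_{1/2}$. Sum over $n$ and vary $\Gamma$. We find that $G(X)$ is integrable and
\[
\Big\|\int_s^t\big(G(X(r))-G(X(s))\big)\,dM\Bigm|\F_s\Big\|\le Cc\,(t-s).
\]
Hence the image $\mathcal TX$ of $X$ under the Picard map is controlled with constant $C(1+c)$. On an interval of length $\delta\le1$ it is regular with constant $C(1+c\sqrt\delta)$. For small $\delta$, all Picard iterates of a process constant in time are therefore controlled with one constant.

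For controlled $X,\bar X$ we have $\mathcal T\bar X-\mathcal TX=\cL(\bar X-X)$, where $B=\varphi(X,\bar X)$ and $A$ is the corresponding average of $F_x$. After decreasing $\delta$, Lemma~\ref{linear} shows that the iterates converge in $\cC^\theta$. The limit is a regular solution. As $\delta$ depends neither on the control nor on the square integrable initial value, we can continue up to $T$. Finally, any two regular solutions are controlled, and their difference solves $D=\cL D$. So they coincide.
\end{proof}

Fix an optimal pair, and let $\cL$ be built from the processes $A,B$ of Section~\ref{sec3}. For $\xi\in L^2(\F_s;K)$, let $D^{s,\xi}$ solve $D=\xi+\cL D$ on $[s,T]$. Lemma~\ref{linear} gives
\begin{equation}\label{flow}
\|D^{s,\xi}\|_{1/2}\le C\|\xi\| .
\end{equation}

Fix $v\in U$. Put $\delta F=F(X^*,v)-F(X^*,u^*)$, and define $\delta\ell$ likewise. Let $t_0<T$ be a Lebesgue point of these two $L^2(\Omega)$-valued functions, and let $\Gamma\in\F_{t_0}$. Let $u_\varepsilon$ equal $v$ on $(t_0,t_0+\varepsilon]\times\Gamma$ and $u^*$ elsewhere, and let $X_\varepsilon$ be its state.

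\begin{lem}\label{spike}
With $D=D^{t_0,\xi}$ and $\xi=1_\Gamma\,\delta F(t_0)$,
\[
\lim_{\varepsilon\downarrow0}\frac{J(u_\varepsilon)-J(u^*)}\varepsilon
=\E\Big[h_x(X^*(T))D(T)+\int_{t_0}^T\ell_xD\,dr+1_\Gamma\,\delta\ell(t_0)\Big].
\]
\end{lem}
\begin{proof}
On $[t_0,T]$, the difference $\Delta=X_\varepsilon-X^*$ solves $\Delta=V_\varepsilon+\cL_\varepsilon\Delta$. Here
\[
V_\varepsilon(t)=\int_{t_0}^{t\wedge(t_0+\varepsilon)}1_\Gamma\,\delta F\,dr,
\]
and $\cL_\varepsilon$ is built from $A_\varepsilon=\int_0^1F_x(X^*+\lambda\Delta,u_\varepsilon)\,d\lambda$ and $B_\varepsilon=\varphi(X^*,X_\varepsilon)$. Since $\|V_\varepsilon\|_\theta\le C\varepsilon^{1-\theta}$, Lemma~\ref{linear} gives
\[
\|\Delta\|_\theta\le C\varepsilon^{1-\theta},\qquad \|\cL_\varepsilon\Delta(t_0+\varepsilon)\|\le C\varepsilon^{3/2-\theta}=o(\varepsilon).
\]
Consequently $R_\varepsilon=\Delta/\varepsilon-D$ satisfies $\|R_\varepsilon(t_0+\varepsilon)\|\to0$.

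Moreover $A_\varepsilon\to A$ and $B_\varepsilon\to B$, boundedly and in measure. Put $e_\varepsilon=(\cL_\varepsilon-\cL)D$. Lemma~\ref{mult}(iii), applied to $B_\varepsilon-B$, shows that $\|e_\varepsilon(t)\|\to0$ for each $t$. As $[e_\varepsilon]_{1/2}$ is bounded, the convergence is uniform, and interpolation gives $\|e_\varepsilon\|_\theta\to0$.

On $[t_0+\varepsilon,T]$, the process $R_\varepsilon$ solves the linear equation with coefficients $A_\varepsilon,B_\varepsilon$ and free term $R_\varepsilon(t_0+\varepsilon)+e_\varepsilon-e_\varepsilon(t_0+\varepsilon)$. Hence $\sup_{t\ge t_0+\varepsilon}\|R_\varepsilon(t)\|\to0$. Now write
\begin{align*}
J(u_\varepsilon)-J(u^*)={}&\E[h(X_\varepsilon(T))-h(X^*(T))]+\E\int_{t_0}^{t_0+\varepsilon}1_\Gamma\,\delta\ell\,dr\\
&+\E\int_{t_0}^T[\ell(X_\varepsilon,u_\varepsilon)-\ell(X^*,u_\varepsilon)]\,dr .
\end{align*}
The spike interval contributes $O(\varepsilon^{2-\theta})$ to the last integral. The other differences of $h$ and $\ell$ are averaged derivatives applied to $\Delta$. These derivatives converge in $L^2$ by (A1), which proves the lemma.
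\end{proof}

\section{Maximum principle}\label{sec5}

\begin{lem}\label{dual}
There is exactly one adjoint process. For $\xi\in L^2(\F_s;K)$ it satisfies
\begin{equation}\label{duality}
\E\langle\xi,Y(s)\rangle=\E\Big[h_x(X^*(T))D^{s,\xi}(T)+\int_s^T\ell_xD^{s,\xi}\,dr\Big].
\end{equation}
\end{lem}
\begin{proof}
Write $D=D^{s,\xi}$. By (\ref{flow}), the integrals of $A(D-\xi)$ and $\ell_x(D-\xi)$ over $[s,t]$ have norm at most $C(t-s)^{3/2}\|\xi\|$. By Lemma~\ref{mult}(ii) with $\nu=1/2$ and $n=0$, the integral $\int_s^tB(D-\xi)\,dM$ has norm at most $C(t-s)\|\xi\|$. It has conditional mean zero, so it may be paired with $Y(t)-Y(s)$ instead of $Y(t)$. Thus, for an adapted $L^2$-continuous $Y$, equation (\ref{adj}) is equivalent to
\begin{equation}\label{local}
\E\langle\xi,Y(s)\rangle=\E\langle D(t),Y(t)\rangle+\E\int_s^t\ell_xD\,dr+o(t-s)\|\xi\| .
\end{equation}
We have $D^{t,D(t)}=D$ on $[t,T]$. Summing (\ref{local}) over finer and finer partitions therefore gives (\ref{duality}), and with it uniqueness.

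Conversely, by (\ref{flow}) and reflexivity, (\ref{duality}) defines $Y(s)\in L^2(\F_s;K^*)$, bounded uniformly in $s$. This process has the right terminal value and satisfies (\ref{local}) with no remainder. In particular
\[
\|Y(s)-\E[Y(t)\mid\F_s]\|\le C\sqrt{t-s}.
\]
The map $s\mapsto\E[Y(t)\mid\F_s]$ is $L^2$-continuous. Taking $t=(s_0+\delta)\wedge T$, we get $\limsup_{s\to s_0}\|Y(s)-Y(s_0)\|\le C\sqrt\delta$ for every $\delta>0$. So $Y$ is $L^2$-continuous.
\end{proof}

\begin{thm}\label{mp}
Let $K$ be a separable UMD space, and assume (\ref{dom}), (A1)--(A3) and (\ref{T}). Then (\ref{sde}) has a unique regular solution for every control. Every optimal pair has a unique adjoint process, and the minimum condition (\ref{min}) holds.
\end{thm}
\begin{proof}
Only (\ref{min}) remains to be proved. By optimality, Lemma~\ref{spike} and (\ref{duality}),
\[
\E\big[1_\Gamma\big(\langle\delta F(t_0),Y(t_0)\rangle+\delta\ell(t_0)\big)\big]\ge0
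\]
for a.e.\ $t_0$ and all $\Gamma\in\F_{t_0}$. So the expression in round brackets is a.s.\ nonnegative. Let $v$ run through a countable dense subset of $U$ and use continuity in $v$.
\end{proof}

\section{Sharpness of the conditions}\label{sec6}
In this section $T=2$, $U=[0,1]$, $\ell=0$, $x_0=0$, and $M$ is a $Q$-Wiener process. Normalized coordinates of $M$ give a standard Brownian motion $W$ and, if $\kappa=2$, an independent one $W'$. Put
\[
w(t)=(W(t),t)\ \text{ if }\kappa=\tfrac32,\qquad w(t)=(W(t),W'(t))\ \text{ if }\kappa=2 .
\]
We fix smooth compactly supported functions on $\R$ as follows:
\begin{itemize}
\item $\psi(a)=a$ on $[0,1]$;
\item $\chi_1$ is positive on $(0,1)$, zero elsewhere, and $\int\chi_1=1$;
\item $\chi_2$ is supported in $[1,2]$, and $\int\chi_2^2=1$;
\item $\phi$ is supported in $(-1,1)$, and $\sum_{i\in\Z}\phi(\cdot-i)^2=1$.
\end{itemize}
For $1<p<2$, H\"older's inequality for sequences gives
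\begin{equation}\label{interp}
|\xi|_2^{1+4\sigma}\le|\xi|_p\,|\xi|_4^{4\sigma}.
\end{equation}
For random $\xi$ the same holds with each norm replaced by its expectation.

For an integer $R\ge2$, define $f_R:\R^2\to\R^{R^2}$ by
\[
f_R(y)_j=\sum_{i\equiv j\ (\mathrm{mod}\ R)}\phi(Ry_1-i_1)\,\phi(Ry_2-i_2),\qquad j\in(\Z/R\Z)^2 .
\]
At each point at most four terms are active, and they belong to different coordinates. Hence $|f_R|_2=1$, and the derivatives of order $k$ are $O(R^k)$ in $l^p$.

\begin{lem}\label{cells}
Let $1<p<2$, $y\in\R^2$, and $\xi_R=\int_1^2\chi_2(t)f_R(y+w(t)-w(1))\,dW(t)$. Then
\[
\E|\xi_R|_p\ge c\,(R^\kappa/\log R)^\sigma ,
\]
with $c>0$ independent of $R$ and $y$.
\end{lem}
\begin{proof}
We have $\E|\xi_R|_2^2=1$. The Burkholder--Davis--Gundy inequality in Hilbert space gives $\E|\xi_R|_2^4\le C$. Hence $\E|\xi_R|_2\ge c$.

The sum $\sum_jf_R(y)_j^2f_R(y')_j^2$ is at most $1$. It vanishes unless both coordinates of $y-y'$ are within $2/R$ of an integer. Applying the Burkholder--Davis--Gundy inequality to each coordinate, we obtain
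\[
\E|\xi_R|_4^4\le C\int_0^1\mathbb P\big(\operatorname{dist}_\infty(w(r),\Z^2)\le2/R\big)\,dr .
\]
For $r\le1$, the probability that $W(r)$ is within $2/R$ of an integer is at most $C/(R\sqrt r)$. If $\kappa=3/2$, only $r\le2/R$ and $r\ge1-2/R$ contribute, so the integral is $O(R^{-3/2})$. If $\kappa=2$, it is at most $\int_0^1\min(1,C/(R^2r))\,dr=O(R^{-2}\log R)$. Now use (\ref{interp}).
\end{proof}

\begin{lem}\label{block}
Let $0\le\alpha<\kappa/2$, and suppose that (\ref{T}) fails. Let $K'\subset K$ be a closed subspace of finite codimension, and let $\Lambda>0$. There are a finite dimensional $E\subset K'$, a number $\rho>0$ and a smooth $g:\R\times\R\times\R^2\to E$ such that:
\begin{itemize}
\item[(a)] $g(\tau,a,y)=0$ if $\tau\le1$ or $a=0$;
\item[(b)] $|g|$, $|Dg|$ and the $\alpha$-H\"older constant of $Dg$ are at most $1$;
\item[(c)] $\|\int_s^tg(\zeta(r))\,dW\mid\F_s\|\le\sqrt{t-s}$ for every predictable $\R^4$-valued $\zeta$;
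\item[(d)] $\E|\int_1^2g(t,a,y+w(t)-w(1))\,dW|\ge\Lambda a$ for $0\le a\le\rho$ and $y\in\R^2$.
\end{itemize}
\end{lem}
\begin{proof}
The spaces $K'$ and $K$ have the same types. It is enough to obtain (b) and (c) up to a factor independent of $\Lambda$, since we can divide $g$ by that factor.

Let $\alpha>0$, and define $p\in(1,2)$ by $\alpha=\kappa\sigma$. Then $K'$ has no type greater than $p$. By (F3), we may construct $g$ with values in any $l^p_m$. Take the $l^p$-sum of the blocks
\[
g^{(n)}(\tau,a,y)=R^{-1-\alpha}\chi_2(\tau)\,\psi(Ra)\,f_R(y),\qquad R=2^n,\quad 1\le n\le L .
\]
The derivatives of $g^{(n)}$ of order $k\le2$ are $O(R^{k-1-\alpha})$. Since $0<\alpha<1$, we have $\sum_n\min(R^{-\alpha},R^{1-\alpha}d)\le Cd^\alpha$ for all $d>0$. This gives (b) uniformly in $L$. On the $n$th block $|\cdot|_p\le R^{2\sigma}|\cdot|_2$, and $\sum_nR^{2\sigma-1-\alpha}<\infty$. So It\^o's isometry gives (c) uniformly in $L$.

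For $0\le a\le\rho:=2^{-L}$, the integral in (d) has blocks $aR^{-\alpha}\xi_R$. By Jensen's inequality and Lemma~\ref{cells}, its expected norm is at least
\[
a\Big(\sum_{n\le L}\big(R^{-\alpha}\,\E|\xi_R|_p\big)^p\Big)^{1/p}\ge c\,a\Big(\sum_{n\le L}n^{-\sigma p}\Big)^{1/p}.
\]
As $\sigma p<1$, this exceeds $\Lambda a$ for large $L$.

Let $\alpha=0$. Then $K'$ does not have type $2$. By the Kahane--Khintchine inequality and the comparison of random signs with standard Gaussians $\gamma_i$, there are finitely many nonzero $x_i\in K'$ with $\sum|x_i|^2=1$ and $\E|\sum\gamma_ix_i|\ge2\Lambda$. Choose smooth $\phi_i:\R\to[0,1]$ with disjoint supports in $(1,2)$ and $\int\phi_i^2=|x_i|^2/4$. Put
\[
g(\tau,a,y)=\rho\,\psi(a/\rho)\sum_i\phi_i(\tau)\,x_i/|x_i| .
\]
Then (a) and (d) hold, and $|\partial_ag|\le\sup|\psi'|$. The quantities $|g|$, $|\partial_\tau g|$ and the constant in (c) are $O(\rho)$. So we take $\rho$ small.
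\end{proof}

\begin{thm}\label{counter}
Let $K$ be a separable Banach space, let $0\le\alpha<\kappa/2$, and suppose that (\ref{T}) fails. There are data satisfying (A1)--(A3), with $Q$-Wiener noise, that have the following properties. Every control has a unique solution, and it is regular. Optimal controls exist. Each of them has a unique adjoint process, and violates (\ref{min}) for a.e.\ $t\in(0,1)$, a.s.
\end{thm}
\begin{proof}
Since $K$ is infinite dimensional, we may write $K=\R\times\R\times\R^2\times K_0$ and $x=(\tau,a,w,z)$.

\emph{The blocks.} We choose inductively $E_k\subset K_0$, $g_k$ and $\rho_k$ from Lemma~\ref{block}, with $\Lambda_k=12\cdot4^k$ and $\rho_k$ strictly decreasing to $0$. At the same time we choose finite sets $S_k$ in the unit ball of $K_0^*$ such that
\begin{equation}\label{sep}
S_k\text{ vanishes on }E_j\ \ (j\ne k),\qquad \max_{\lambda\in S_k}|\lambda(z)|\ge|z|/4\ \ (z\in E_k).
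\end{equation}
This is Mazur's selection. At step $k$, take finitely many functionals of norm one that norm $E'=E_1+\dots+E_{k-1}$ up to a factor $2$. Let $K'\subset K_0$ be the common kernel of these and of $S_1,\dots,S_{k-1}$. For $z\in E_k\subset K'$ and $y\in E'$ we have $|y|\le2|y+z|$, and so $|z|\le3|y+z|$. The Hahn--Banach theorem and compactness of the unit sphere of $E_k$ now give $S_k$.

\emph{The data.} Mollify the convex function $(|y|_\infty-\rho_{k+1})^+$ on $\R^{S_k}$ with an even probability kernel supported in $\{|y|_\infty\le\rho_{k+1}/2\}$. Evaluate the result at $y=(\lambda(z))_{\lambda\in S_k}$ and call it $\Theta_k(z)$. The function $\Theta_k$ is smooth, nonnegative, $1$-Lipschitz and zero near $0$. By Jensen's inequality,
\[
\Theta_k(z)\ge\max_{\lambda\in S_k}|\lambda(z)|-\rho_{k+1}.
\]
Put $\Theta=\sum_k2^{-k}\Theta_k$ and $g=\sum_k2^{-k}g_k$. Then $\Theta$ is $C^1$, with $\Theta(0)=0$ and $\Theta_z(0)=0$. The problem is
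\[
d\tau=dt,\qquad da=\rho_1\chi_1(\tau)\psi(u)\,dt,\qquad dz=g(\tau,a,w)\,dW,\qquad h(x)=\Theta(z)-a .
\]
The $w$-coordinate is the process $w(t)$, whose equation has constant coefficients. Assumptions (A1)--(A3) follow from (b). The system is triangular, so it has at most one solution. By (c), this solution exists and is regular.

\emph{The optimal controls.} On $[1,2]$ the coordinate $a$ is constant, $\F_1$-measurable and in $[0,\rho_1]$. On the event $\rho_{k+1}<a\le\rho_k$, (\ref{sep}) and (d) give
\[
\E[\Theta(z(2))\mid\F_1]\ge2^{-k}\big(2^{-k}\Lambda_ka/4-\rho_{k+1}\big)\ge2a .
\]
If $a=0$, then $z=0$. Thus $J(u)\ge\E\,a(1)\ge0$, and the optimal controls are exactly those that vanish a.e.\ on $(0,1)\times\Omega$.

\emph{The adjoint process.} Along an optimal pair, $A=0$ a.e., and $Y(T)$ is the functional $x\mapsto-a$. The process $B$ vanishes on $K_0$, and $B\xi$ always has its range in $K_0$.

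Take $\xi$ with values in $K_0$ in (\ref{adj}) and sum over partitions of $[s,T]$. This gives $\E\langle\xi,Y(s)\rangle=\E\langle\xi,Y(T)\rangle=0$, so $Y$ annihilates $K_0$. The stochastic integral then drops out of (\ref{adj}) for every $\xi$, and the same argument gives $Y\equiv Y(T)$. Conversely, this constant is an adjoint process. It also solves (\ref{bsde}) literally, with $Z=0$ and $N=0$.

The function in (\ref{min}) is therefore a constant plus $-\rho_1\chi_1(t)v$. For $t\in(0,1)$, the value $u^*(t)=0$ is its strict maximizer.
\end{proof}

\begin{cor}\label{iff}
Let $K$ be a separable UMD space, $Q\ne0$ and $0\le\alpha\le1$. The conclusions of Theorem~\ref{mp} hold for all horizons, all martingales satisfying (\ref{dom}) and all data satisfying (A1)--(A3) if and only if (\ref{T}) holds. The least $\alpha$ that serves for every separable UMD space is $3/4$ if $Q$ has rank one, and $1$ otherwise.
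\end{cor}
\begin{proof}
A UMD space has a type $p>1$, so (\ref{T}) holds whenever $\alpha\ge\kappa/2$. Theorems~\ref{mp} and~\ref{counter} therefore cover all cases. If $\alpha<\kappa/2$, then (\ref{T}) fails in $l^p$ for $p$ close to $1$.
\end{proof}

\begin{rk}
Below the critical exponent, the failure does not depend on how the adjoint equation is interpreted. Suppose that (\ref{T}) fails for some $\alpha'\in(\alpha,\kappa/2)$. Define $p$ by $\alpha'=\kappa\sigma$, and fix $\alpha''\in(\alpha,\alpha')$. Let $\psi_0\in C_c^\infty(0,\infty)$ equal $1$ on $[1/2,1]$. In the proof above take $R=2^k$, $\rho_k=1/R$ and
\[
g_k=R^{-1-\alpha''}\chi_2(\tau)\psi_0(Ra)f_R(w),\qquad g=\sum_{k\ge k_0}g_k,\qquad \Theta=\sum_{k\ge k_0}k^{-2}\Theta_k ,
\]
and put $\rho_{k_0}$ in place of $\rho_1$. For $\rho_{k+1}<a\le\rho_k$, Lemma~\ref{cells} bounds $\E[\Theta(z(2))\mid\F_1]$ below by $k^{-2}R^{-1}(cR^{\alpha'-\alpha''}k^{-\sigma}-1)$. This exceeds $2a$ if $k_0$ is large. Now $F_x$ and $G_x$ both vanish along every optimal pair, so the linearized equation is $dD=0$. Yet (\ref{min}) fails.
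\end{rk}

It remains to discuss (A2), which is not assumed in \cite{AH}.

\begin{thm}\label{growth}
Let $K=l^p$, $1<p<2$, and let $M=W$ be a scalar Brownian motion. There are data satisfying (A1), with $h$ linear, $F$ and $G$ of linear growth, and $G\in C^\infty$ with bounded derivatives of every positive order, that have the following properties. Every control has a unique solution. Optimal controls exist and have adjoint processes. None of these satisfies (\ref{min}).
\end{thm}
\begin{proof}
Identify $K$ with $\R^4\times l^p(\Z)$ and write $x=(\tau,a,b,w,z)$, where $w$ is now scalar. Put
\[
f(w)=(\phi(w-i))_{i\in\Z},\qquad \eta(r)=\int_0^r\frac{dv}{\log(e+1/v)} .
\]
The function $\eta$ is convex, and $\eta(r)\ge r/(2\log(e+2/r))$. The map $z\mapsto\eta(|z|_p)$ is $C^1$, with a bounded derivative that vanishes at $0$. Let $\chi_3$ be smooth, zero on $(-\infty,1]$ and one on $[3/2,\infty)$. For a small $\rho>0$, take $h(x)=b-a$ and
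\begin{gather*}
d\tau=dt,\qquad da=\rho\chi_1(\tau)\psi(u)\,dt,\qquad db=\eta(|z|_p)\,dt,\\
dw=\tfrac12w\,dt+\sqrt{1+w^2}\,dW,\qquad dz=\chi_3(\tau)\psi(a+b)f(w)\,dW .
\end{gather*}
Then $w=\sinh W$. Until $|w|$ reaches a given level, the system is finite dimensional and Lipschitz. This gives existence and uniqueness. A path of the last integrand uses at most $3+2\max|w|$ coordinates. Its $\gamma$-norm is thus at most $C(3+2\max|w|)^\sigma$, and it is integrable by (F2).

Condition on $\F_1$ and write $a=a(1)$. If $a=0$, then $b=0$ and $z=0$. We claim that for all sufficiently small $a>0$,
\begin{equation}\label{blow}
\E[b(2)\mid\F_1]\ge c\exp\big(-C(\log\log(1/a))^2\big),
\end{equation}
with deterministic constants.

Put $y=a+b$, which is nondecreasing. Let $n=\lceil C_0\log(1/a)\rceil$, with $C_0\ge1$ chosen below, and let $\Lambda=(5/\sigma)\log n$. Split $[3/2,2]$ into $n$ windows of length $2\delta$, where $\delta=1/(4n)$. Call the window $[s,s+2\delta]$ \emph{good} if
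\[
y(s+2\delta)\ge2y(s),\quad\text{or}\quad y(s)\ge\tfrac12,\quad\text{or}\quad|W(s)|<\Lambda .
\]
We show that, for large $n$, each window is good with conditional probability at least an absolute constant $c_0>0$, given $\F_s$.

We may assume $y_0:=y(s)<1/2$ and $|W(s)|\ge\Lambda$. Set
\[
\xi=\int_s^{s+2\delta}\Big(1-\frac{|r-s-\delta|}\delta\Big)\min\Big(\frac{y(r)}{y_0},2\Big)f(w(r))\,dW(r).
\]
Given $\F_s$, we have $\E|\xi|_2^2\ge2\delta/3$ and $\E|\xi|_2^4\le C\delta^2$. For $r<r'$,
\[
\mathbb P\big(|w(r')-w(r)|\le2\mid\F_r\big)\le Ce^{-|W(r)|}/\sqrt{r'-r}.
\]
As in Lemma~\ref{cells}, this gives $\E|\xi|_4^4\le Ce^{-\Lambda}$. The Paley--Zygmund and Markov inequalities, together with (\ref{interp}), show that with probability at least $c_0$,
\[
|\xi|_p\ge c\,\delta^{3/2}e^{\sigma\Lambda}\ge2n^3 .
\]
Suppose that this happens and that $y$ does not double in the window. Then $y_0\xi=\delta^{-1}\int_s^{s+\delta}(z(r+\delta)-z(r))\,dr$, so the mean of $|z|_p$ over the window is at least $n^3y_0$. Since $y_0\ge a\ge e^{-n}$, Jensen's inequality gives
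\[
y(s+2\delta)-y_0\ge2\delta\,\eta(n^3y_0)\ge c\,n\,y_0>y_0 .
\]
This is a contradiction, so the window is good.

Given $\F_{3/2}$, the expected number of good windows is thus at least $c_0n$. With probability at least $c_0/2$, there are at least $c_0n/2$ of them. If $|W(3/2)|\ge2\Lambda$, the probability that $|W|$ later falls below $\Lambda$ is at most $c_0/4$. Choose $C_0$ so that $2^{c_0n/2}a\ge1$. Then, on $\{|W(3/2)|\ge2\Lambda\}$, we have $y(2)\ge1/2$, and hence $b(2)\ge1/4$, with conditional probability at least $c_0/4$. Finally, $\mathbb P(|W(3/2)|\ge2\Lambda\mid\F_1)\ge e^{-C\Lambda^2}$ for every value of $W(1)$. This proves (\ref{blow}).

For small $\rho$, the right side of (\ref{blow}) is at least $2a$ on $(0,\rho]$. So $J(u)\ge\E\,a(1)$, and the optimal controls are again those that vanish a.e.\ on $(0,1)\times\Omega$. Along them the constant $Y=h_x$ is an adjoint process.

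Now let $Y$ be any adjoint process. Both $A$ and $B$ vanish on the $z$-directions. Also $A$ vanishes on the $a$-direction, and $B$ maps it into the $z$-directions. As in Theorem~\ref{counter}, $Y$ annihilates the $z$-directions and its $a$-component is $-1$. Hence (\ref{min}) fails on $(0,1)$.
\end{proof}

\end{document}
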